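# Data Discovery from ℓ_p Similarity Scores with Near-Optimal Dependence on the Dimension for 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database with a similarity-score interface reveals only the distance from a query to its closest record. The grid method of Altiparmak et al. discovers such a database with a number of probes exponential in the dimension. We remove the exponential dependence, assuming that the scores are exact, a bounding box is known, and probes may be placed adaptively anywhere in space. For each fixed $1<p<\infty$, a deterministic algorithm discovers any $N$ points in $n$ dimensions under the $\ell_p$ norm with $O(nN\log 2n)$ probes. For $p=1$ it uses $O(n^2N\log 2n)$ probes. Every method needs $nN$ probes in the worst case. For fixed $1<p<\infty$, a randomized algorithm with constant error probability uses $nN+O(N\log 2N)$ probes, which is optimal including the leading constant when $\log 2N=o(n)$.

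## 1 Introduction

Many collections of scientific measurements can be searched but not downloaded. Their records are feature vectors, often with many coordinates, and a client sees them only through similarity queries. The number of queries needed to copy such a collection matters both to a researcher who needs the data and to an owner who wants to protect it.

Two interfaces are distinguished in [1, 13]:

- **Reply Model.** The answer to a query is the closest record, or the closest few.
- **Score Model.** The answer is only the distance to the closest record.

Altiparmak et al. [1, Theorem 3] treat the Score Model under the $\ell_p$ norm. If the records lie in $\prod_{i=1}^n[l_i,u_i]$ and are known to be at least $c$ apart, their method sends

$$G=\prod_{i=1}^n\left(\left\lceil\frac{u_i-l_i}{c'}\right\rceil+1\right)\ \text{probes},\qquad c'=\min\left\{\frac c4,\frac{c}{2n^{1/p}}\right\}.$$

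Later work obtained bounds linear in the number $N$ of records, using more informative answers. Dickerson et al. [4] did so in the plane, given either the closest record or its distance and label. Har-Peled et al. [6] did so in the Reply Model in every fixed dimension. Black and So [3] proved the bound $2\kappa N$, where $\kappa$ is the kissing number of the norm and is exponential in $n$. They also showed that this order is necessary on some domains if queries must stay in the domain. Related problems on the Boolean cube are studied in [2, 12].

This study concerns the dependence on the dimension. We assume exact scores and allow adaptive probes anywhere in $\mathbb R^n$. The contributions are as follows:

- A deterministic method uses $O(nN\log 2n)$ scores for fixed $1<p<\infty$, and $O(n^2N\log 2n)$ scores for $p=1$ (Theorem 1).
- For fixed $1<p<\infty$, a randomized method with error probability $\delta\le1/2$ uses $nN+O(N\log(N/\delta))$ scores (Theorem 2).
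- Every method needs $nN$ scores in the worst case (Theorem 3).

Neither algorithm is given $N$ or $c$. A reply determines its score, so the upper bounds also hold in the Reply Model with unrestricted queries. Section 3 shows that giving up adaptivity, or confining probes to the box, can force an exponential cost.

## 2 Methods

Let $1\le p<\infty$, and let $\|\cdot\|$ be the $\ell_p$ norm. The database $D$ consists of $N\ge1$ points in a known box of diameter $L>0$. Write $d_S(q)=\min_{x\in S}\|q-x\|$, with $d_\emptyset=\infty$. A probe at $q$ returns $f(q)=d_D(q)$. Only probes are counted.

The closed ball with center $x$ and radius $r$ is $B(x,r)$. A set is *$r$-separated* if its distinct points are at least $r$ apart. Wherever the norm is differentiable, its gradient at $a$ is $\xi(a)$, where

$$\xi(a)_i=\operatorname{sgn}(a_i)\,(|a_i|/\|a\|)^{p-1}.$$

With $p'=p/(p-1)$, which is infinite for $p=1$, put

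$$p^*=\max\{p,p'\},\qquad \alpha=\min\{16p^*,4n\},\qquad K=40pn^2.$$

We start with a cluster that is far from the other records. Algorithm 1 discovers the cluster if it is one point. Otherwise it encloses the cluster in a set of comparable diameter. Here $\mathbf 1$ is the all-ones vector.

**Algorithm 1.** Enclose$(s,r)$

1. Let $\Sigma$ consist of $\pm\mathbf 1$ and $\pm(\mathbf 1-2e_i)$, $i=1,\dots,n$.
2. Probe $q_\sigma=s+10pnr\,\sigma$ for each $\sigma\in\Sigma$.
3. Return $P=\{z\in B(s,r):\|z-q_\sigma\|\ge f(q_\sigma)\text{ for all }\sigma\in\Sigma\}$.

**Lemma 1.** *Let $C\subseteq B(s,r)$ be finite and nonempty, with $f(q_\sigma)=d_C(q_\sigma)$ for all $\sigma$. Then $C\subseteq P$ and $\operatorname{diam}P\le4n\operatorname{diam}C$.*

*Proof.* The inclusion is immediate. Take $y\in C$ and $z\in P$, and put $v=z-y$. Since $2v_i=\mathbf 1\cdot v-(\mathbf 1-2e_i)\cdot v$, some $\sigma\in\Sigma$ has $\sigma\cdot v\ge\|v\|_\infty$.

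For $w\in B(s,r)$, coordinate $i$ of $q_\sigma-w$ has sign $\sigma_i$ and magnitude between $(10pn-1)r$ and $(10pn+1)r$. Hence $\xi(q_\sigma-w)_i=\sigma_i\gamma_i n^{1/p-1}$ with $|\ln\gamma_i|\le2/(9n)$. It follows that $|\gamma_i-1|\le1/(2n)$, and so

$$\xi(q_\sigma-w)\cdot v\ge\tfrac12n^{1/p-1}\|v\|_\infty\ge\|v\|/(2n).$$

Integrating from $y$ to $z$ gives $\|q_\sigma-z\|\le\|q_\sigma-y\|-\|v\|/(2n)$. On the other hand, $\|q_\sigma-z\|\ge d_C(q_\sigma)\ge\|q_\sigma-y\|-\operatorname{diam}C$. Thus $\|z-y\|\le2n\operatorname{diam}C$. ∎

### 2.1 Locating One Data Point Among Many

Two probes, however close, may be answered by different records. The next lemma finds one record approximately, at a cost independent of the number of competing records.

**Lemma 2.** *Suppose $f(q_0)\le R$ and $0<\eta\le R$. A deterministic procedure* Locate$(q_0,R,\eta)$ *uses $O(n\log(2nR/\eta))$ probes and returns a point $s$ such that some $y\in D$ satisfies*

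$$\|s-y\|\le\eta,\qquad\|q_0-y\|\le f(q_0)+\eta.$$

*Proof.* **Case $p>1$.** We maintain a cube $Q\subseteq B(q_0,\eta/2)$ with nonempty interior and intervals $I_1,\dots,I_n$. The invariant is that every record nearest to a point of $Q$ lies in $\prod_iI_i$. Such a record is within $f(q_0)+\eta\le2R$ of $q_0$, so we can start with intervals of length $4R$.

To shorten $I_i$, probe two interior points $a,b$ of $Q$ that differ only in coordinate $i$, with $a_i<b_i$. As in [1, Theorem 2], we use the function

$$g(w)=|b_i-w|^p-|a_i-w|^p. \tag{1}$$

For $p>1$ it is a continuous decreasing bijection of $\mathbb R$, and $g(y_i)=\|b-y\|^p-\|a-y\|^p$ for all $y$. Put $\zeta=g^{-1}(f(b)^p-f(a)^p)$.

If $y$ is nearest to a point within $h$ of $a$, then $\|a-y\|\le f(a)+2h$ and $\|b-y\|\ge f(b)$. Therefore

$$y_i\le g^{-1}\big(f(b)^p-(f(a)+2h)^p\big).$$

If instead $y$ is nearest to a point within $h$ of $b$, then

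$$y_i\ge g^{-1}\big((f(b)+2h)^p-f(a)^p\big).$$

Both bounds are known to the client and tend to $\zeta$ as $h\to0$. If $\zeta$ is at most the midpoint of $I_i$, shrink $Q$ to a sufficiently small cube around $a$ and discard the top quarter of $I_i$. Otherwise shrink $Q$ around $b$ and discard the bottom quarter. When all intervals have length at most $\eta/n$, return any $s\in\prod_iI_i$.

**Case $p=1$.** Start at $q=q_0$ and treat each coordinate once. The set

$$J=\{t:f(q+te_i)=f(q)-|t|\}$$

is an interval containing $0$, because $f$ is 1-Lipschitz. It lies in $[-R,R]$, and it contains $y_i-q_i$ for every record $y$ nearest to $q$. By bisection, find $t_-\le0\le t_+$ in $J$ within $\eta/n$ of its respective endpoints. If either is nonzero, move $q_i$ by one such nonzero amount.

A record $y$ nearest to the new $q$ was also nearest to the old $q$. Equality in the triangle inequality puts the new $q_i$ between the old $q_i$ and $y_i$. Hence $|y_i-q_i|\le\eta/n$ after this step, and the same holds if $t_-=t_+=0$. The set of nearest records only shrinks, so the final $q$ serves as $s$. ∎

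### 2.2 Choosing the Probes

We next show that a single probe can test a large share of the possible positions of unknown records.

Let $\omega$ be the volume of the unit ball. Let $\mu$ be the probability measure on the unit sphere for which $\{t\theta:\theta\in U,\ 0\le t\le1\}$ has volume $\omega\mu(U)$. For $E\subseteq\mathbb R^n$, let $\mu_x(E)$ be the measure of the directions of the rays from $x$ that meet $E$.

**Lemma 3.** *Let $p>1$ and $0\le2\varepsilon<\|x-z\|$. Then $\Gamma=\{q:\|q-x\|=\|q-z\|+\varepsilon\}$ is a $C^1$ hypersurface. Each ray from $x$ or $z$ meets it at most once, and transversally. For Borel $E\subseteq\Gamma$,*

$$\mu_x(E)\ge\frac1{2p^*}\left(1-\frac{2\varepsilon}{\|x-z\|}\right)^{n-1}\mu_z(E).$$

*Proof.* For unit vectors $a,b$, put

$$\Delta(a,b)=1-\xi(b)\cdot a=\sum_i\psi_p(a_i,b_i),\qquad \psi_p(s,t)=\frac{|s|^p}p+\frac{|t|^p}{p'}-s\hat t,$$

where $\hat t=\operatorname{sgn}(t)|t|^{p-1}$. By strict convexity, $\Delta(a,b)>0$ when $a\ne b$. We first show that

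$$\Delta(a,b)\ge\Delta(b,a)/(2p^*). \tag{2}$$

This is the known approximate symmetry of the Bregman distance of a power function [9, 11]. We include a short proof.

Let $p\ge2$, and let $I$ be the interval between $s\ne t$. Taylor's formula gives $\psi_p(s,t)=(p-1)\int_I|s-w|\,|w|^{p-2}dw$. So $\psi_p(s,t)/\psi_p(t,s)=|s-m|/|t-m|$, where $m$ is the centroid of the weight $|w|^{p-2}$ on $I$. It suffices to show that $m$ is at least $|I|/(2p)$ from both ends.

Scale and reflect so that $I=[\tau,1]$ with $-1\le\tau<1$. Comparing points symmetric about the midpoint gives $m\ge(1+\tau)/2$. If $\tau\ge0$, the weight is $(w-\tau)^{p-2}$ times a nonincreasing function. Thus $m$ is at most the centroid of $(w-\tau)^{p-2}$, which is $1-|I|/p$. If $\tau<0$, then $m$ is at most the centroid on $[0,1]$, which is $1-1/p\le1-|I|/(2p)$.

For $p<2$, apply this to $\psi_p(s,t)=\psi_{p'}(\hat t,\hat s)$. Summing over coordinates proves (2).

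Now let $h(q)=\|q-x\|-\|q-z\|$. Neither $x$ nor $z$ lies on $\Gamma$. For $q\in\Gamma$, let $a,b$ be the unit vectors along $q-x$ and $q-z$. They differ, since $a=b$ would give $\|x-z\|=\varepsilon$. As $\nabla h=\xi(a)-\xi(b)$,

$$\nabla h\cdot a=\Delta(a,b)>0,\qquad-\nabla h\cdot b=\Delta(b,a)>0.$$

By the triangle inequality, $h$ is nondecreasing along rays from $x$ and nonincreasing along rays from $z$. This proves the assertions about $\Gamma$.

The formula for the volume of a cone over a hypersurface gives

$$\mu_x(E)=\frac1{n\omega}\int_E\frac{\Delta(a,b)\,dA}{\|\nabla h\|_2\,\|q-x\|^{n-1}},\qquad \mu_z(E)=\frac1{n\omega}\int_E\frac{\Delta(b,a)\,dA}{\|\nabla h\|_2\,\|q-z\|^{n-1}}, \tag{3}$$

where $dA$ is Euclidean surface area. On $\Gamma$ we have $\|q-x\|\ge\|x-z\|/2$, so $\|q-z\|/\|q-x\|\ge1-2\varepsilon/\|x-z\|$. Comparing the integrands by (2) finishes the proof. ∎

**Definition 1.** Fix a finite nonempty set $S$, a length $\Lambda$ and a margin $\varepsilon$. A point $q$ *clears* $z$ if $\|q-z\|+\varepsilon\le d_S(q)$. For $x\in S$ and a unit vector $\theta$, let $e_S(x,\theta)=x+t\theta$, where $t\in[0,\Lambda]$ is largest subject to $d_S(x+t\theta)=t$.

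The admissible $t$ form an interval. Along it, $d_S$ grows at rate 1 and the distance to $z$ grows at rate at most 1. So if any admissible point of the ray clears $z$, then $e_S(x,\theta)$ does too.

**Lemma 4.** *If $0<4n\varepsilon\le d_S(z)\le\Lambda/(4n)$, then*

$$\Phi:=\sum_{x\in S}\mu\{\theta:e_S(x,\theta)\text{ clears }z\}\ge1/\alpha.$$

*Proof.* Put $\rho=d_S(z)$ and $T=3n\rho$. Let $x_0\in S$ be nearest to $z$. We prove two bounds.

**(1) $\Phi\ge1/(16p^*)$ for $p>1$.** Let $U=\{\theta:\|z+T\theta-x_0\|>T\}$. The segments from $z$ to $z+T\theta$, for $\theta\in U$, fill volume $\omega T^n\mu(U)$. All their points are strictly closer to $z$ than to $x_0$. Their reflection through $(z+x_0)/2$ is therefore a disjoint set of the same volume. Both sets lie in $B(z,T+\rho)$, so

$$2\mu(U)\le(1+1/(3n))^n<3/2.$$

For $\theta\notin U$, the function $d_S(z+t\theta)-t-\varepsilon$ is positive at $0$ and negative at $T$. The ray thus meets one of the sets

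$$E_x=\{q:d_S(q)=\|q-x\|=\|q-z\|+\varepsilon\le\Lambda\},\qquad x\in S.$$

Hence $\sum_x\mu_z(E_x)\ge1/4$. Since $(1-1/(2n))^{n-1}\ge1/2$, Lemma 3 gives $\mu_x(E_x)\ge\mu_z(E_x)/(4p^*)$. Every point of $E_x$ is admissible on its ray from $x$ and clears $z$. So $\Phi\ge\sum_x\mu_x(E_x)\ge1/(16p^*)$.

**(2) $\Phi\ge1/(4n)$ for all $p$.** We use the isoperimetric inequality of Dyer and Frieze [5], which holds in any norm. If a convex body of diameter $d$ is partitioned into measurable sets $H_1,H_2,H_3$, and $H_1,H_2$ are at distance at least $\eta$, then

$$\operatorname{vol}H_3\ge(2\eta/d)\min\{\operatorname{vol}H_1,\operatorname{vol}H_2\}.$$

Consider the fraction of $B(z,t-\varepsilon)$ on which $d_S\le t$. It is continuous in $t$ and vanishes at $t=\rho/2$. At $t=T$ it is at least $(1-1/(3n))^n\ge2/3$, because $d_S\le T$ on $B(z,T-\rho)$. Choose $t\in[\rho/2,T]$ where it equals $1/2$.

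Split this ball into $H_1=\{d_S\le t\}$, $H_2=\{d_S\ge t+\eta\}$ and the remainder $H_3$. As $\eta\to0$,

$$\operatorname{vol}H_3\ge(1/2-o(1))\,\eta\,\omega\,(t-\varepsilon)^{n-1}.$$

Every point of $H_3$ clears $z$. For small $\eta$ we have $t+\eta\le\Lambda$, so the ray to such a point from its nearest $x\in S$ is counted in $\Phi$. Thus $\operatorname{vol}H_3\le\Phi\,\omega\,((t+\eta)^n-t^n)$. Letting $\eta\to0$ gives $\Phi\ge(1-\varepsilon/t)^{n-1}/(2n)\ge1/(4n)$. ∎

### 2.3 Eliminating Candidate Positions

The client works from coarse to fine, as in [1, 2, 6]. One step reduces the uncertainty about a part of the database by the factor $K$.

**Definition 2.** A *task* is a pair $(A,r)$, with $A$ finite and nonempty, together with a set $C\subseteq D$ unknown to the client, such that:

- (T1) The balls $B(a,r)$, $a\in A$, cover $C$, and each of them meets $C$.
- (T2) Every point of $D\setminus C$ is at distance at least $2Kr$ from $C$.

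By (T2), $f(q)=d_C(q)$ whenever $d_C(q)\le Kr$.

Algorithm 2 keeps a set $Z$ of candidate positions and a set $S$ of approximate records, which we call *landmarks*.

**Algorithm 2.** Refine$(A,r)$

1. Set $r'=r/K$, $\varepsilon=r'/(8n)$ and $S=\emptyset$.
2. Let $Z$ be a maximal $(\varepsilon/2)$-separated subset of $\bigcup_{a\in A}B(a,r)$.
3. While $Z\ne\emptyset$:
   - (a) If some $z\in Z$ has $d_S(z)>3r$, set $q=z$. Otherwise, among points $q$ with $d_S(q)\le12nr$, choose one that clears the most points of $Z$.
   - (b) Probe $q$. If $f(q)>d_S(q)-\varepsilon/2$, delete from $Z$ the points that $q$ clears.
   - (c) Otherwise add $s=\text{Locate}(q,13nr,\varepsilon/8)$ to $S$, and delete from $Z$ the points within $r'/2$ of $s$.
4. Return $S$.

**Lemma 5.** *On a task, Algorithm 2 uses $O(\alpha n(|A|+|S|)\log K)$ probes. Every point of $C$ is within $r'$ of $S$. Each landmark can be assigned an* anchor *in $C$, within $r'$ of it, so that anchors of distinct landmarks are at least $r'/K$ apart.*

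*Proof.* Let the anchor of $s$ be the record $y$ given by Lemma 2. Inductively, earlier landmarks are within $\varepsilon/8$ of $C$. Candidates are within $2r$ of $C$ by (T1). So each chosen $q$ has $f(q)=d_C(q)\le13nr$, and the call to Locate is valid. Also $d_C(y)\le27nr<2Kr$, so $y\in C$.

Just before $s$ is added,

$$d_S(y)\ge d_S(q)-f(q)-\varepsilon/8\ge3\varepsilon/8.$$

Hence $y$ is at least $\varepsilon/4\ge r'/K$ from all earlier anchors, and $s$ is a new landmark. In particular, step (c) occurs at most $|C|$ times.

Each $y\in C$ is within $\varepsilon/2$ of an initial candidate $z$. Step (b) cannot delete $z$, since that would give $f(q)>\|q-z\|+\varepsilon/2\ge\|q-y\|$. So step (c) deletes $z$, and then $d_S(y)\le r'/2+\varepsilon/2\le r'$.

The probe count follows the greedy set cover analysis of Lovász [10]. The choice $q=z$ always leads to step (c), since $f(z)\le2r$. In the other case, every remaining candidate has $4n\varepsilon<d_S(z)\le3r$. Sum Lemma 4, with $\Lambda=12nr$, over these candidates. The pairs $(x,\theta)$ have total measure $|S|$, so some $e_S(x,\theta)$ clears at least a fraction $1/(\alpha|S|)$ of $Z$.

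Let $m$ be the final value of $|A|+|S|$. By a volume comparison, initially $|Z|\le|A|(1+4r/\varepsilon)^n=|A|(1+32nK)^n$. After $\lceil\alpha mn\ln(1+32nK)\rceil$ deletions in step (b), at most $|A|$ candidates remain, and each further deletion removes at least one. Each call to Locate costs $O(n\log K)$ probes. ∎

### 2.4 Discovery of the Whole Database

Refinement alone would spend many steps on a very tight cluster. Algorithm 1 lets the client jump to the scale at which that cluster splits, much as a compressed net-tree skips empty scales [7]. Put $r_j=LK^{-j}$ for integers $j$.

**Algorithm 3.** The Adaptive Probe Algorithm

1. Create the task $(\{a\},r_0)$, where $a$ is any point of the box.
2. While a task $(A,r)$ is pending, remove it and do the following:
   - (a) Set $S=\text{Refine}(A,r)$ and $r'=r/K$.
   - (b) Call $s\in S$ *crowded* if another point of $S$ is within $3Kr'$ of it, and *isolated* otherwise.
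   - (c) If the set $A'$ of crowded landmarks is nonempty, create $(A',r')$.
   - (d) For each isolated $s$, compute $P=\text{Enclose}(s,r')$. If $P$ is one point, report it. If $\operatorname{diam}P>r'$, create $(\{s\},r')$. In the remaining case create $(\{x\},r_j)$, where $x\in P$ and $r_j$ is smallest subject to $r_j\ge\operatorname{diam}P$.

**Theorem 1.** *Let $1\le p<\infty$. Given a bounding box and exact scores at arbitrary points of $\mathbb R^n$, Algorithm 3 reports exactly $D$ and stops after*

$$O\big(\min\{p^*,n\}\;nN\log(2pn)\big)$$

*probes. The implied constant is absolute.*

*Proof.* We show that (1) all created pairs are tasks and no record is lost, (2) at most $6N$ landmarks are isolated, and (3) at most $8N$ are crowded. The counts apply to every finite part of the execution.

**(1)** The first pair is a task with $C=D$. Consider a task with set $C$. For isolated $s$ put $C_s=C\cap B(s,r')$, and put $C'=C\cap\bigcup_{s\in A'}B(s,r')$. By Lemma 5 these sets cover $C$, and each ball meets $C$. The sets are more than $3Kr'-2r'\ge2Kr'$ apart. So $(\{s\},r')$ is a task with set $C_s$, and $(A',r')$, if created, is a task with set $C'$.

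The probes of Enclose lie within $(10pn^2+1)r'\le Kr'$ of $C_s$, so Lemma 1 applies to $C_s$. Thus $P$ is one point exactly when $C_s$ is, and then $P=C_s$. In the last case of step (d), $C_s\subseteq B(x,r_j)$ and $r_j\le r'$, so this pair is also a task with set $C_s$.

The tasks therefore form a tree. The set of each task is partitioned into the sets of its children and the reported points. Radii fall by a factor of at least $K$ from parent to child.

**(2)** Any two sets $C_s$ are nested or disjoint, so fewer than $2N$ distinct ones occur. All occurrences of one set $X$ lie on one branch of the tree. A singleton occurs once.

For any other $X$, the task created at its first occurrence has radius at most $K\operatorname{diam}P\le K^2\operatorname{diam}X$, by Lemma 1. A fourth occurrence would therefore have $r'\le(\operatorname{diam}X)/K$. This contradicts $X\subseteq B(s,r')$. So there are at most $6N$ isolated landmarks.

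**(3)** Let $X_j$ be the set of anchors of the crowded landmarks produced with $r'=r_j$. Distinct tasks of equal radius have disjoint sets. By (T2) and Lemma 5, these anchors are distinct and $X_j$ is $r_{j+1}$-separated. Each $x\in X_j$ has a *partner* in $X_j\setminus\{x\}$ within $3Kr_j+2r_j\le4Kr_j$.

Let $\pi_j$ be the largest size of an $r_j$-separated subset of $D$. Let $Y\subseteq D$ be $r_{j-2}$-separated and of size $\pi_{j-2}$. Call $x\in X_j$ *blocked* if $\|x-y\|<r_{j+1}/2$ for some $y\in Y$.

Each $y$ blocks at most one point, and the partner of that point lies within $5Kr_j$ of $y$. Since $r_{j-2}\ge40Kr_j$, the partners of blocked points are distinct and unblocked. So at least half of $X_j$ is unblocked. Adding the unblocked points to $Y$ gives an $r_{j+2}$-separated set. Hence

$$|X_j|\le2(\pi_{j+2}-\pi_{j-2}).$$

The sequence $\pi_j$ is nondecreasing and bounded by $N$, so $\sum_j|X_j|\le8N$.

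Every task produces a landmark, so the algorithm stops, and by (1) it has reported exactly $D$. Over all tasks, $\sum|S|\le14N$ and $\sum|A|\le14N+1$. By Lemma 5, refinement costs $O(\alpha nN\log K)$ probes. The calls to Enclose add $O(nN)$. ∎

### 2.5 A Randomized Probing Algorithm

With random directions, finding the records can cost less than reading their coordinates. In this section $p>1$, $0<\delta\le1/2$, and $\Lambda=3nL$ in Definition 1. Now $S\subseteq D$ is the set of records known exactly.

A probe $q_0$ with $\gamma=d_S(q_0)-f(q_0)>0$ yields a new record by the following *attempt*. When $S$ is empty, take any $q_0$ and $\gamma=1$. For the $k$th attempt of the whole execution, put

$$h_0=\frac{\gamma}{3n},\qquad h=\frac{h_0\,\delta\,2^{-k(n+1)}}{3n}.$$

Choose $q$ uniformly in $q_0+[0,h_0]^n$, so that still $f(q)<d_S(q)$. Probe $q$ and each $q+he_i$. Treating these scores as distances to one point $y$, compute $y$ by inverting (1). Probe $y$, and accept it if $f(y)=0$ and $y\notin S$. Otherwise make another attempt. Each attempt costs $n+2$ probes.

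**Algorithm 4.** The Random Ray Algorithm

1. Obtain one record and put it in $S$.
2. For rounds $j=1,2,\dots$, set $t_j=2^j\lceil3p^*\ln(6/\delta)\rceil$ and do the following:
   - (a) For every $x\in S$, including records added in this round, draw $t_j$ independent directions from $\mu$.
   - (b) For each such direction $\theta$, probe $q_0=e_S(x,\theta)$. If $f(q_0)<d_S(q_0)$, obtain a new record, add it to $S$, and repeat with the same $x$ and $\theta$.
   - (c) If the round added no record, return $S$.

For distinct $x,y\in D$, let $F_{xy}$ be the set of points $q$ with $f(q)<\Lambda$ whose nearest records are exactly $x$ and $y$. Give the edge $\{x,y\}$ the weight $\mu_x(F_{xy})+\mu_y(F_{xy})$. Let $W(S)$ be the total weight of the edges between $S$ and $D\setminus S$.

**Lemma 6.** *Every nonempty proper subset $S$ of $D$ has $W(S)\ge1/2$.*

*Proof.* Two properties hold for almost every $\theta$.

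First, the numbers $\xi(\theta)\cdot x$, $x\in D$, are distinct. Indeed, if $v_i\ne0$, the cone $\{a:\xi(a)\cdot v=0\}$ meets each line parallel to $e_i$ at most once, so it has volume zero.

Second, no ray in direction $\theta$ from a record $x$ meets a point equidistant from $x$ and two other records. At such a point the three gradients are distinct unit vectors of the strictly convex norm $\ell_{p'}$, so they are not collinear. Such points therefore form a set of codimension two, which has $\mu_x$-measure zero by (3).

Let $R(x,\theta)=\sup\{t:f(x+t\theta)=t\}$. As $t\to\infty$, the quantity $\|x+t\theta-y\|-t$ is nonincreasing with limit $\xi(\theta)\cdot(x-y)$. So $R(x,\theta)=\infty$ for exactly one record, the maximizer of $\xi(\theta)\cdot x$.

Take the side of the cut that does not contain this record, and let $x$ be the maximizer on that side. Then $R(x,\theta)<\infty$, and no other record of the same side ever ties with $x$ along the ray. So either the ray meets $F_{xy}$ for some $y$ across the cut, or $R(x,\theta)\ge\Lambda$. Integrating over $\theta$ gives

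$$1\le W(S)+\sum_{x\in D}\mu\{\theta:\Lambda\le R(x,\theta)<\infty\}.$$

The segments of length $\Lambda$ from $x$ in directions with $R(x,\theta)\ge\Lambda$ lie in the Voronoi cell of $x$. Distinct cells overlap in volume zero, and all these segments lie in one ball of radius $\Lambda+L$. Hence

$$\sum_x\mu\{\theta:R(x,\theta)\ge\Lambda\}\le(1+L/\Lambda)^n<3/2.$$

The infinite rays contribute exactly 1 to this sum, which proves the lemma. ∎

**Theorem 2.** *Let $1<p<\infty$ and $0<\delta\le1/2$, with the access assumed in Theorem 1. With probability at least $1-\delta$, Algorithm 4 returns $D$ after at most $nN+O(p^*N\log(N/\delta))$ probes.*

*Proof.* Suppose the ray drawn from $x$ meets $F_{xy}$, necessarily at time $R=R(x,\theta)<\Lambda$. We claim that $y\in S$ when step (b) ends. Its last probe is $x+t\theta$ with $t\ge R$. If $t>R$, then $y$ is strictly closer than $x$ by Lemma 3, and the step would continue. So $t=R<\Lambda$, and another point of $S$ ties with $x$ there. That point must be $y$.

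Imagine the directions drawn in advance for all records and rounds. Call a set $S$ *closed* in round $j$ if no ray of that round from any $x\in S$ meets an $F_{xy}$ with $y\notin S$. By the claim, the known set at the end of a round is closed in that round.

By Lemma 3 with $\varepsilon=0$, $\mu_x(F_{xy})$ is at least $1/(3p^*)$ times the weight of $\{x,y\}$. So a fixed $S$ is closed with probability at most

$$e^{-t_jW(S)/(3p^*)}=\beta_j^{2W(S)},\qquad\text{where }\beta_j=e^{-t_j/(6p^*)}\le(\delta/6)^{2^{j-1}}.$$

We bound three bad events by $\delta/3$ each.

**(1) Stopping early.** The set known at the start of a round is independent of that round's directions. By Lemma 6, the algorithm returns a proper subset with probability at most $\sum_j\beta_j\le\delta/3$.

**(2) Too many rounds.** We use the cut-counting theorem of Karger and Stein [8]. A weighted graph with $N$ vertices and minimum cut $\lambda>0$ has at most $N^{2k}$ cuts of weight at most $k\lambda$, for each positive integer $k$.

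Let $J$ be least with $N^4\beta_J\le\delta/6$. Represent each cut by the side containing the first record, and group the cuts by $k\lambda\le W<(k+1)\lambda$. Since $\lambda\ge1/2$, round $J$ ends with $S\ne D$ with probability at most

$$\sum_{k\ge1}N^{2k+2}\beta_J^k\le\sum_{k\ge1}(N^4\beta_J)^k\le\delta/3.$$

Otherwise the algorithm stops by round $J+1$. Apart from attempts, it then uses at most $4Nt_J+N=O(p^*N\log(N/\delta))$ probes.

**(3) Too many attempts.** An attempt succeeds if a record nearest to $q$ is also nearest to every $q+he_i$. On a line parallel to $e_i$, each difference $\|q-y\|^p-\|q-y'\|^p$ is monotone, so each record is nearest on an interval. Failure thus requires some $q_i$ to lie within $h$ below one of at most $N$ right endpoints.

This has probability at most $nNh/h_0$, which is at most $\delta2^{-k}/3$ once $kn\ge\log_2N$. Except with probability $\delta/3$, at most $(\log_2N)/n$ attempts therefore fail. The attempts then cost at most $(n+2)N+3\log_2N$ probes. ∎

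## 3 Lower Bounds and Comparison of Results

We evaluate the methods against lower bounds, and report no experiments. The first bound holds even if the client knows $N$ and the approximate position of every record.

**Theorem 3.** *Let $1\le p<\infty$. Fix $N$ disjoint open cubes, and choose one record uniformly and independently from each. A Borel measurable randomized algorithm has probability zero of returning $D$ within $nN-1$ probes. Every deterministic algorithm needs $nN$ probes on some such database.*

*Proof.* Identify a database with a point $(y^1,\dots,y^N)$ of the product of the cubes, an open subset of $\mathbb R^{nN}$. We show by induction on $k$ that, on any real-analytic submanifold $M$ of dimension greater than $k$, a deterministic Borel strategy with at most $k$ probes succeeds only on a null set.

A strategy that makes no probe succeeds on at most one point. Otherwise let $q$ be its first probe. An analytic function on a connected manifold either vanishes identically or has a closed null zero set. Apply this to the functions $y^j_i-q_i$, remove the null zero sets, and pass to components. Now each $\|y^j-q\|^p$ is analytic. Do the same with the pairwise differences of these functions. Up to a null set, $M$ splits into countably many connected open pieces on which $f(q)^p$ is analytic.

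On a piece where this function is constant, apply the induction hypothesis to the remaining $k-1$ probes. On any other piece, its critical set is closed and null. Away from that set, its level sets are analytic manifolds of dimension $\dim M-1>k-1$. On each level set the continuation is one fixed strategy, which succeeds on a null set. The coarea formula completes the induction.

Take $k=nN-1$ and average over the algorithm's random choices. For a deterministic algorithm no measurability is needed. An adversary keeps one piece or one level set at each step, and infinitely many databases remain consistent after $nN-1$ answers. ∎

Table 1 compares the methods. Note that $G\ge(2^n-1)N$ for every $c$-separated database. Indeed, all but at most one corner of the grid cube containing a record are at distance less than $c/2$ from it, and no two records share such a corner.

**Table 1.** Number of probes for fixed $1<p<\infty$.

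| Method | Answers | Probes |
|---|---|---|
| Fixed grid [1] | scores | $G\ge(2^n-1)N$ |
| Deterministic, within the domain [3] | replies | $2\kappa N$, with $\kappa$ exponential in $n$ |
| Algorithm 3, deterministic, unrestricted probes | scores | $O(nN\log2n)$ |
| Algorithm 4, error $1/3$, unrestricted probes | scores | $nN+O(N\log2N)$ |
| Any method, worst case | scores | at least $nN$ |

Thus Algorithm 3 is within a factor $O(\log2n)$ of optimal for all $n$ and $N$. The randomized complexity is $\Theta(nN)$ when $N\le2^{O(n)}$, and it is $(1+o(1))nN$ when $\log2N=o(n)$.

Both algorithms adapt to the scores and probe outside the box. Two examples explain why.

*Fixed probes.* Let all sides of the box be at least $2c$. Take $y$ at least $c$ from each face. The $c$-separated database $\{y\pm ce_i:1\le i\le n\}$ gives the same scores with or without $y$, except in the open cube of side $c$ centered at $y$. A fixed probe set that identifies all these databases must meet every such cube. It therefore has at least $\prod_i(\lfloor(u_i-l_i)/c\rfloor-1)$ points, although $N\le2n+1$.

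*Probes inside the box.* We adapt the argument that [3] gives for the ball. Let $p=2$, let the box be $[-1,1]^n$, and let $y$ be a random corner. A probe $q$ distinguishes $\{0\}$ from $\{0,y\}$ only if $q\cdot y>n/2$. For $q$ in the box, this has probability at most $e^{-n/8}$ by Hoeffding's inequality. Error at most $1/3$ therefore requires at least $e^{n/8}/3$ probes.

## 4 Discussion

High dimension gives little protection to a database that answers unrestricted queries with exact scores. For fixed $1<p<\infty$, a deterministic client needs only $O(\log2n)$ scores per stored coordinate. If the number of records is subexponential in the dimension, a randomized client needs asymptotically one score per coordinate. For an owner, the last example of Section 3 shows that rejecting queries outside the box restores an exponential worst case for complete Euclidean recovery.

These are bounds on the number of probes. Algorithm 2 handles exponentially many candidates, and both methods rely on exact real arithmetic, so rounded scores are not covered. We do not know whether the factor $\log2n$ can be removed, or whether the additional factor $n$ for $p=1$ is necessary. The case $p=\infty$ is not treated here.
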